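# GREEDY HYPERGRADIENTS AND THE APPROXIMATION THRESHOLDS OF LONG-HORIZON STEP-SIZE TUNING ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning step sizes or a preconditioner through $T$ training steps is a nonconvex bilevel problem, even for convex losses. The greedy hypergradient, a discounted sum of one-step hypergradients, was proposed as a cheap remedy for short-horizon bias, but its analysis is local and assumes an identity Hessian. We prove global guarantees for full-batch training without momentum, when both levels use the same smooth convex loss. We compare the loss decrease with the decrease that the best hyperparameter actually achieves. For gradient descent with stable preconditioners, the greedy hypergradient with a suitable discount attains the fraction $1/2-2/T$, and a corrected version attains $3/4-1/(4T)$. For sign descent, the undiscounted version attains $1/2$ up to an additive curvature term. Improving the constant $3/4$ for gradient descent or $1/2$ for sign descent is NP-hard. In contrast, an algorithm that sees only the outer objective of gradient descent and its exact derivatives can need exponentially many queries to exceed the fraction $O(1/T)$.

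## 1 INTRODUCTION

Gradient-based hyperparameter optimization differentiates the final loss of a training run (Maclaurin et al., 2015; Franceschi et al., 2017). Reverse-mode differentiation must store or recompute the trajectory. Tuning on a shorter run is cheaper, but it can select poor step sizes, an effect known as short-horizon bias (Wu et al., 2018).

The paper *Generalized Greedy Gradient-Based Hyperparameter Optimization*, cited below as GGH, sums one-step hypergradients along the run with a discount $\gamma$. It argues that this removes short-horizon bias. Its theorem gives a descent direction when the training Hessian is the identity. It leaves open how to choose $\gamma$, and whether accurate long-horizon hypergradients are needed at all.

A descent property cannot settle these questions, because short-horizon bias concerns the quality of the hyperparameter finally selected. We study that quality directly. Each gradient met during training defines a supporting hyperplane of a convex loss, and so limits what any other training run can achieve. The greedy sum retains this global information, while the exact derivative can lose it.

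Our guarantees concern full-batch optimizers without momentum, with the same smooth convex loss on both levels. Ratios refer to the loss decrease. The contributions are the following.

1. For gradient descent with stable preconditioners, the GGH estimator with $\gamma=6^{-1/T}$ achieves the ratio $1/2-2/T$. A corrected estimator achieves $3/4-1/(4T)$ against every stable preconditioner, without knowing which ones are stable.
2. For sign descent and related normalized methods, the GGH estimator with $\gamma=1$ achieves $1/2$, up to an additive curvature term.
3. Unless P = NP, the constants $3/4$ for gradient descent and $1/2$ for sign descent are optimal. We also determine both thresholds when the tuned optimizer may run $K$ times longer than its competitor. With an unrelated validation loss, no constant ratio is possible for gradient descent.
4. For gradient descent, exact values and derivatives of the outer objective alone can require exponentially many queries to exceed the ratio $O(1/T)$.

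Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the estimators and their guarantees, and Section 5 the lower bounds. Section 6 lists open questions. All proofs are in the Appendix.

## 2 RELATED WORK

**Gradient-Based Hyperparameter Optimization.** The $T1-T2$ method (Luketina et al., 2016), truncated backpropagation (Shaban et al., 2019) and implicit differentiation (Lorraine et al., 2020) all approximate the true hypergradient. Scalar discounts in place of Jacobian products appear in Lee et al. (2021). GGH additionally evaluates the validation gradient at the current iterate. This substitution is the one that drives our results.

**Learning Optimizers.** Wang et al. (2021) analyze the tuning of a scalar step size on quadratics. Fahy et al. (2024) learn preconditioners one step at a time and prove convergence. Gao et al. (2025) compete with the best preconditioner evaluated along the learner's own trajectory. Chen & Hazan (2023) obtain regret bounds through online control, with comparators driven by the disturbances that the learner encountered. Our comparator makes its own training run, and we compete with its final loss. We know of no earlier constant ratio or matching hardness result for this benchmark with learned step sizes on general smooth convex losses.

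**Meta-Learning with Convex Surrogates.** Khodak et al. (2019) and Denevi et al. (2019a,b) minimize convex upper bounds on task performance. Denevi et al. are closest in technique: they extract approximate subgradients of such a bound from the inner iterates. Our corrected estimator applies this idea to the multipliers that Drori & Teboulle (2014) found for the worst-case analysis of gradient descent. Those multipliers and the associated quadratic inequality are theirs.

**Non-Oblivious Optimization.** In submodular maximization, following an auxiliary objective can give better local optima than following the true one (Filmus & Ward, 2014). The continuous version uses exponentially weighted gradients along a ray (Zhang et al., 2022). We read the greedy hypergradient as an analogue along a training trajectory. Turning a linearized approximation inequality into an algorithm by online learning is standard there (Pedramfar & Aggarwal, 2024).

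Table 1: Worst-case fraction of the optimal loss decrease, under the assumptions of Section 4.

| Inner optimizer | Outer direction | Ratio | NP-hard above |
|---|---|---|---|
| Gradient descent | Exact hypergradient | $O(1/T)$ | $3/4$ |
| Gradient descent | Greedy, $\gamma=6^{-1/T}$ | $\ge 1/2-2/T$ | $3/4$ |
| Gradient descent | Corrected greedy | $\ge 3/4-1/(4T)$ | $3/4$ |
| Sign descent | Greedy, $\gamma=1$ | $\ge1/2$, up to a curvature term | $1/2$ |

## 3 BACKGROUND

A task consists of a loss $f:\mathbb R^P\to\mathbb R$ and a starting point $w_0$. The hyperparameter $\alpha$ lies in a compact convex set $\mathcal A\subset\mathbb R^H$. Training follows $w_t=\Phi(w_{t-1},\alpha)$, and we write $g_t=\nabla f(w_t)$. Minimizing the final loss is equivalent to maximizing the *progress*

$$G_T(\alpha)=f(w_0)-f(w_T).$$

We consider two families of optimizers. *Preconditioned gradient descent* is

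$$\Phi(w,\alpha)=w-M(\alpha)\nabla f(w),\tag{1}$$

where $M$ is affine and $M(\alpha)$ is symmetric positive semidefinite on $\mathcal A$. This covers per-coordinate and per-layer step sizes, as well as full matrices. *Normalized descent* is

$$\Phi(w,\alpha)=w-\sum_{h=1}^H\alpha_h s_h(\nabla f(w)),\qquad s_h(g)\in\arg\max_{s\in C_h}\langle g,s\rangle,\tag{2}$$

where $\mathcal A\subset\mathbb R_+^H$ and each $C_h=-C_h$ is compact and convex. Coordinate segments give sign descent. Euclidean or spectral-norm balls on the layers give layerwise normalized or spectral descent.

Let $A_t$ and $B_t$ be the Jacobians of $\Phi$ at $(w_{t-1},\alpha)$ with respect to $w$ and $\alpha$. When it exists, the true hypergradient of the final loss is $\sum_{t=1}^T B_t^\top A_{t+1}^\top\cdots A_T^\top g_T$. We write $\|v\|_Q^2=\langle v,Qv\rangle$ for $Q\succeq0$.

## 4 THE METHOD

### 4.1 GREEDY AND CORRECTED HYPERGRADIENTS

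In our notation, the estimator of GGH is

$$\hat d(\alpha;\gamma)=\sum_{t=1}^T\gamma^{T-t}B_t^\top g_t.\tag{3}$$

For the optimizer (1) we also define a corrected estimator. Let $J(v)=\nabla_\alpha\langle v,M(\alpha)v\rangle$, with $v$ held fixed. Set

$$\lambda_t=\frac{t}{2T+1-t}\quad(0\le t\le T),\qquad a_t=\lambda_{t+1}-\lambda_t\quad(t<T),\qquad a_T=1-\lambda_T.$$

The weights $a_t$ are positive and sum to one. With $\bar g=\sum_{t=0}^Ta_tg_t$, define

$$\tilde d(\alpha)=\frac12\sum_{t=1}^T\lambda_tJ(g_t-g_{t-1})-T\,J(\bar g).\tag{4}$$

Since $\frac12J(g_t-g_{t-1})=B_t^\top g_t+\frac12J(g_t)+\frac12J(g_{t-1})$, this is a greedy sum with discount $\lambda_t$, plus a correction. It takes one forward run and $T+1$ evaluations of $J$. It stores $O(P+H)$ numbers and uses no Hessians.

### 4.2 GLOBAL ANALYSIS FOR GRADIENT DESCENT

**Assumption 4.1.** *The training and validation losses both equal $f$, which is convex and differentiable.*

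This is the usual objective in learning to optimize. It differs from the setting of the theorem in GGH, where the hyperparameter enters a separate training loss.

**Definition 4.2.** *A hyperparameter $\beta$ is **stable** if $Q=M(\beta)$ satisfies*

$$f(w-Qv)\le f(w)-\langle\nabla f(w),Qv\rangle+\tfrac12\|v\|_Q^2\qquad\text{for all }w,v.$$

This is the matrix form of the step-size condition $\eta\le1/L$. It holds if $\nabla f$ is $L$-Lipschitz and $Q\preceq I/L$. It also holds if $Q^{1/2}\nabla^2f\,Q^{1/2}\preceq I$ everywhere.

The first step is to show that a stable run cannot travel far without making progress.

**Lemma 4.3.** *Let Assumption 4.1 hold, let $\beta$ be stable, and let $Q=M(\beta)$. After $S\ge1$ steps of (1) with $\beta$, the iterate equals $w_0-Qy$ for some $y$ with $\|y\|_Q^2\le(S+1)G_S(\beta)$.*

**Theorem 4.4.** *Consider (1) under Assumption 4.1, and let $\gamma=6^{-1/T}$. For all stable $\alpha,\beta\in\mathcal A$,*

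$$G_T(\alpha)\ge\Big(\frac12-\frac2T\Big)G_T(\beta)-\frac{12T}{7T+10}\,\langle\hat d(\alpha;\gamma),\alpha-\beta\rangle.$$

At a fixed point of projected descent along $\hat d$, the inner product is nonpositive for every $\beta$. Thus, if all of $\mathcal A$ is stable, every fixed point achieves about half of the globally optimal progress on long horizons. The ratio does not depend on the dimension or the conditioning. The theorem also gives an explicit discount, $\gamma\approx1-1.79/T$.

**Theorem 4.5.** *Consider (1) under Assumption 4.1. For all $S,T\ge1$, every $\alpha\in\mathcal A$ and every stable $\beta\in\mathcal A$,*

$$G_T(\alpha)\ge\Big(1-\frac{S+1}{4T}\Big)G_S(\beta)-\langle\tilde d(\alpha),\alpha-\beta\rangle.$$

For $S=T$ the ratio is $3/4-1/(4T)$. For $T=KS$ it is $1-1/(4K)-1/(4T)$. Only the comparator must be stable, so the search set need not encode the smoothness of $f$.

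### 4.3 GLOBAL ANALYSIS FOR NORMALIZED DESCENT

**Theorem 4.6.** *Consider (2) under Assumption 4.1. Suppose that $\nabla f$ is $L$-Lipschitz, and that every vector in $\sum_h\alpha_hC_h$ has norm at most $R$ for all $\alpha\in\mathcal A$. For all $S,T\ge1$ and $\alpha,\beta\in\mathcal A$,*

$$G_T(\alpha)\ge\frac{T}{T+S}\,G_S(\beta)-\frac{S}{T+S}\,\langle\hat d(\alpha;1),\alpha-\beta\rangle-3TLR^2.$$

The curvature term $3TLR^2$ is $O(L/T)$ when the steps have length $O(1/T)$. For sign descent, $A_t=I$ wherever no gradient coordinate vanishes. There, $\hat d(\alpha;1)$ differs from the true hypergradient only in using $g_t$ in place of $g_T$.

### 4.4 THE OUTER LOOP

Now draw tasks from a distribution, with all expectations below finite, and put $\bar G_T=\mathbb E\,G_T$. At outer step $k$, sample a new task, compute an estimator $d_k$ at $\alpha_k$, and set $\alpha_{k+1}=\Pi_{\mathcal A}(\alpha_k-\zeta d_k)$. This iteration need not converge for the guarantees to apply.

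**Corollary 4.7.** *Fix $\beta$. Suppose that the hypotheses of one of Theorems 4.4–4.6 hold for every task and every $\alpha\in\mathcal A$, and use the estimator of that theorem. Let $\rho$ be its ratio, with $S=T$ for Theorem 4.4. Let $e=3TLR^2$ for Theorem 4.6 and $e=0$ otherwise. If $\mathcal A$ has diameter $D$, $\mathbb E\|d_k\|^2\le\Gamma^2$, and $\zeta=D/(\Gamma\sqrt N)$, then*

$$\frac1N\sum_{k=1}^N\mathbb E\,\bar G_T(\alpha_k)\ge\rho\,\bar G_S(\beta)-e-\frac{2D\Gamma}{\sqrt N}.$$

For per-coordinate step sizes and $\|\nabla f\|\le\ell$, one may take $\Gamma=3T\ell^2$ for (1) and $\Gamma=T\ell$ for sign descent. Polynomially many training runs then suffice for any inverse-polynomial additive error beyond $e$.

## 5 LOWER BOUNDS

### 5.1 OPTIMALITY OF THE RATIOS

**Theorem 5.1.** *Fix an integer $K\ge1$ and a rational $\varepsilon\in(0,1/2)$. In each case listed below, a 3-CNF formula can be mapped in polynomial time to a single explicit convex task, a polytope $\mathcal A$ of per-coordinate step sizes, and horizons $S$ and $T=KS$. The horizons and the Lipschitz constants of $f$ and $\nabla f$ are polynomially bounded, and:*

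- *if the formula is satisfiable, then $\max_{\mathcal A}G_S\ge1-\varepsilon$;*
- *any $\alpha\in\mathcal A$ with $G_T(\alpha)>\rho+\varepsilon$ rounds to a satisfying assignment.*

*The cases are:*

1. *gradient descent with all of $\mathcal A$ stable, and $\rho=1-1/(4K)$;*
2. *sign descent with $TLR^2\le\varepsilon$, and $\rho=K/(K+1)$;*
3. *gradient descent with all of $\mathcal A$ stable, progress measured on a separate linear validation loss, and $\rho=\varepsilon$.*

Consequently, achieving any constant ratio above $\rho$ in cases 1 and 2 is NP-hard, even with a sufficiently small constant additive error. These values match Theorems 4.5 and 4.6 for every $K$, up to their lower-order terms. Case 3 shows that some relation between the training and validation losses is necessary.

### 5.2 EXACT HYPERGRADIENTS ARE NOT SUFFICIENT

An *exact query* at $\alpha\in\mathcal A$ returns $G_T(\alpha)$ and its derivatives of all orders. It does not reveal the inner trajectory.

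**Theorem 5.2.** *Let $T\ge2$, $k\ge1$ and $H=2T^2k$. There is a family of smooth convex tasks for (1), with common $\mathcal A$ and $M$ and with all of $\mathcal A$ stable, that has the following property. For any randomized algorithm making at most $N$ exact queries, there is a task in the family on which its output satisfies*

$$G_T(\alpha)\le\frac{2^{11}}{T}\max_{\mathcal A}G_T$$

*with probability at least $1-(N+1)e^{-k/(6T^2)}$.*

On the same tasks, Corollary 4.7 reaches its constant ratios with $\mathrm{poly}(T,k)$ training runs. In our setting, this answers the question of GGH. An accurate hypergradient is unnecessary for the optimal ratio, and by itself it is insufficient for any constant ratio.

## 6 FUTURE WORK AND EXTENSIONS

**The best geometric discount.** We do not claim that the constant in Theorem 4.4 is sharp. The best ratio of the uncorrected estimator for gradient descent remains open.

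**Momentum and noise.** Our proofs cover neither momentum nor stochastic inner gradients. Other performance-estimation certificates may yield corrected estimators for these methods, given a replacement for Lemma 4.3.

**Separate validation losses.** Data hyper-cleaning lies outside Assumption 4.1. In view of case 3 of Theorem 5.1, it would be useful to identify weaker relations between the two losses that still permit a constant ratio.

## 7 CONCLUSION

When step sizes are tuned on a shared smooth convex loss, accumulating greedy information along a run gives global guarantees. A corrected sum reaches the long-horizon threshold $3/4$ for stable gradient descent. The plain sum reaches the threshold $1/2$ for sign descent with small steps. Both use forward runs only, and no polynomial-time method improves these constants unless P = NP.

# A APPENDIX

## A.1 PROOFS FOR SECTION 4

For the run with $\alpha$, write $f_t=f(w_t)$, $D_t=f_{t-1}-f_t$, $\Delta_t=g_t-g_{t-1}$ and $G=G_T(\alpha)$. Let $G^*$ denote the progress of the comparator $\beta$. For (1), put $M=M(\alpha)$ and $Q=M(\beta)$.

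We first record the standard cocoercivity argument in matrix form. Let $\beta$ be stable. The function $f-\langle g_t,\cdot\rangle$ is minimized at $w_t$ and satisfies the inequality of Definition 4.2. Applying that inequality at $w_{t-1}$ with $v=-\Delta_t$ gives

$$D_t\ge\langle g_t,Mg_{t-1}\rangle+\tfrac12\|\Delta_t\|_Q^2.\tag{5}$$

This holds for every $\alpha$. If $\alpha$ is itself stable, taking $Q=M$ yields

$$D_t\ge\tfrac12\|g_t\|_M^2+\tfrac12\|g_{t-1}\|_M^2.\tag{6}$$

*Proof of Lemma 4.3.* Let $h_t$ be the gradients along the run with $\beta$, and let $y=\sum_{t=0}^{S-1}h_t$. Summing (6) for this run gives

$$G_S(\beta)\ge\tfrac12\|h_0\|_Q^2+\sum_{t=1}^{S-1}\|h_t\|_Q^2.$$

The reciprocals of the weights sum to $S+1$, so the Cauchy–Schwarz inequality proves the claim. $\square$

In particular $G^*\ge0$. The supporting hyperplane at $w_t$, evaluated at $w_0-Qy$, gives

$$G^*\le f_0-f_t-\langle g_t,w_0-w_t\rangle+\langle g_t,Qy\rangle.\tag{7}$$

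*Proof of Theorem 4.4.* By (6), $D_t\ge0$ and $\sum_{t<T}\|g_t\|_M^2\le2G$. Put $V=\sum_{t=0}^{T-1}(f_t-f_T)=\sum_{t=1}^TtD_t$. Exchanging the order of summation and using convexity,

$$\sum_{t=0}^{T-1}\langle g_t,w_0-w_t\rangle=\sum_{s<t<T}\langle g_s,Mg_t\rangle=\sum_{s=0}^{T-1}\big(\langle g_s,w_s-w_T\rangle-\|g_s\|_M^2\big)\ge V-2G.$$

Averaging (7) over $t=0,\dots,T-1$ therefore gives

$$G^*\le\Big(1+\frac2T\Big)G-\frac{2V}T+\frac1T\sum_{t=0}^{T-1}\langle g_t,Qy\rangle.\tag{8}$$

Let $c_t=\frac{12}5\gamma^{T-t}=\frac25\,6^{t/T}$. This sequence increases, and convexity of the exponential gives $c_t\le\frac25+\frac{2t}T$ for $0\le t\le T$. Put

$$Z=\tfrac{12}5\langle\hat d(\alpha;\gamma),\alpha-\beta\rangle=\sum_{t=1}^Tc_t\langle g_t,(Q-M)g_{t-1}\rangle.$$

Inequality (5) is equivalent to

$$\tfrac12\|g_t\|_Q^2+\tfrac12\|g_{t-1}\|_Q^2\le\langle g_t,(Q-M)g_{t-1}\rangle+D_t.$$

Multiply by $c_t$ and sum. With $e_0=1/5$ and $e_t=c_t$ for $1\le t<T$, we obtain

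$$\sum_{t=0}^{T-1}e_t\|g_t\|_Q^2\le Z+\frac25G+\frac{2V}T.\tag{9}$$

Young's inequality gives $\frac1T\langle g_t,Qy\rangle\le e_t\|g_t\|_Q^2+\|y\|_Q^2/(4T^2e_t)$. Moreover,

$$\sum_{t=0}^{T-1}\frac1{e_t}\le5+\frac52\int_0^T6^{-t/T}dt=5+\frac{25T}{12\ln6}\le5+\frac{7T}6.$$

Substitute these bounds, (9) and Lemma 4.3 into (8). The terms in $V$ cancel, leaving

$$\Big(\frac{17}{24}-\frac{37}{24T}-\frac5{4T^2}\Big)G^*\le\Big(\frac75+\frac2T\Big)G+Z.$$

The coefficient on the left is at least $\frac7{10}-\frac9{5T}-\frac4{T^2}=(\frac12-\frac2T)(\frac75+\frac2T)$. Dividing by $\frac75+\frac2T$ finishes the proof. $\square$

*Proof of Theorem 4.5.* We first prove the Drori–Teboulle inequality in the form needed here. For arbitrary vectors $g_0,\dots,g_T$ and $M\succeq0$,

$$\frac12\sum_{t=1}^T\lambda_t\big(\|g_t\|_M^2+\|g_{t-1}\|_M^2\big)+\sum_{0\le s<t\le T}a_t\langle g_s,Mg_t\rangle\ge T\|\bar g\|_M^2.\tag{10}$$

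The left side is $\frac12\sum_{s,t}W_{st}\langle g_s,Mg_t\rangle$, where

$$W_{st}=a_{\max(s,t)}\quad(s\ne t),\qquad W_{tt}=\lambda_t+\lambda_{t+1}\quad(t<T),\qquad W_{TT}=\lambda_T.$$

Direct calculation gives $(2T-t)a_t=1+\lambda_t$ for $t<T$, and $\lambda_T=Ta_T$. For $t<T$, row $t$ of $W$ thus sums to

$$\lambda_t+\lambda_{t+1}+ta_t+(1-\lambda_{t+1})=2Ta_t.$$

Row $T$ sums to $\lambda_T+Ta_T=2Ta_T$. Hence $W-2Taa^\top$ has zero row sums. Its entry at $s<t$ is $a_t(1-2Ta_s)\le0$, because $a_s\ge1/(2T)$. It is therefore a weighted graph Laplacian, hence positive semidefinite. This proves (10).

Now sum (7) with the weights $a_t$. Summation by parts gives $\sum_ta_t(f_0-f_t)=G-\sum_t\lambda_tD_t$. Using (5),

$$G-G^*\ge\sum_t\lambda_t\Big(\langle g_t,Mg_{t-1}\rangle+\tfrac12\|\Delta_t\|_Q^2\Big)+\sum_{s<t}a_t\langle g_s,Mg_t\rangle-\langle\bar g,Qy\rangle.$$

Insert $2\langle g_t,Mg_{t-1}\rangle=\|g_t\|_M^2+\|g_{t-1}\|_M^2-\|\Delta_t\|_M^2$ and apply (10). Since $\langle J(v),\alpha-\beta\rangle=\|v\|_M^2-\|v\|_Q^2$, we get

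$$\begin{aligned}G-G^*&\ge T\|\bar g\|_M^2-\frac12\sum_t\lambda_t\big(\|\Delta_t\|_M^2-\|\Delta_t\|_Q^2\big)-\langle\bar g,Qy\rangle\\&=T\|\bar g\|_Q^2-\langle\bar g,Qy\rangle-\langle\tilde d(\alpha),\alpha-\beta\rangle\\&\ge-\frac{\|y\|_Q^2}{4T}-\langle\tilde d(\alpha),\alpha-\beta\rangle.\end{aligned}$$

Lemma 4.3 completes the proof. $\square$

*Proof of Theorem 4.6.* Let $C(\alpha)=\sum_h\alpha_hC_h$, a symmetric convex set. Put

$$|g|_\alpha=\max_{s\in C(\alpha)}\langle g,s\rangle=\sum_h\alpha_h\langle g,s_h(g)\rangle.$$

Write $G_t=G_t(\alpha)$. We have $w_t-w_0\in tC(\alpha)$, and the comparator ends in $w_0+SC(\beta)$. The supporting hyperplane at $w_t$ gives

$$G^*\le G_t+t|g_t|_\alpha+S|g_t|_\beta\le G_t+(t+1+S)|g_t|_\alpha+S\big(|g_t|_\beta-|g_t|_\alpha\big).\tag{11}$$

Smoothness gives $|g_t|_\alpha\le G_{t+1}-G_t+LR^2/2$. It also gives $\|g_{t+1}-g_t\|\le LR$, and hence

$$\langle\hat d(\alpha;1),\alpha-\beta\rangle=\sum_{t=0}^{T-1}\Big\langle g_{t+1},\sum_h(\beta_h-\alpha_h)s_h(g_t)\Big\rangle\ge\sum_{t=0}^{T-1}\big(|g_t|_\beta-|g_t|_\alpha\big)-2TLR^2.$$

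Sum (11) over $t<T$. The terms $(t+1+S)G_{t+1}-(t+S)G_t$ telescope, so

$$TG^*\le(T+S)G_T+S\langle\hat d(\alpha;1),\alpha-\beta\rangle+\Big(\frac{T+S}2+2S\Big)TLR^2.$$

Divide by $T+S$. $\square$

*Proof of Corollary 4.7.* Nonexpansiveness of the projection gives the bound of Zinkevich (2003):

$$\sum_{k=1}^N\langle d_k,\alpha_k-\beta\rangle\le\frac{D^2}{2\zeta}+\frac\zeta2\sum_{k=1}^N\|d_k\|^2.$$

The right side has expectation at most $D\Gamma\sqrt N$. Apply the relevant theorem to task $k$, which is independent of $\alpha_k$, and average over $k$. In each theorem the coefficient of the inner product lies in $(0,2)$. $\square$

## A.2 PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* **Common construction.** For $\delta>0$, we use the smoothings of Nesterov (2005):

$$\operatorname{smax}(v)=\max_{\pi\ge0,\ \sum_j\pi_j=1}\Big(\langle\pi,v\rangle-\frac\delta2\|\pi\|^2\Big),\qquad\psi(r)=\max_{0\le p\le1}\Big(pr-\frac\delta2p^2\Big).$$

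Both are convex and nondecreasing, with $1/\delta$-Lipschitz gradients. They lie below $\max_jv_j$ and $\max(r,0)$, respectively, by at most $\delta/2$. The gradient of smax is the maximizer $\pi$, and its optimality conditions give $\pi_j=0$ whenever $v_j\le\max_iv_i-\delta$. Also, $\psi'=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\delta,\infty)$.

Let the formula have $n$ variables and $m$ clauses, each with three distinct literals. Index $z\in\mathbb R^{2n}$ by literals, and define

$$q(z)=\sum_{\text{clauses }C}\operatorname{smax}\big((-z_l)_{l\in C}\big).$$

This function is convex, with $\nabla q\le0$, $\|\nabla q\|\le m$ and an $m/\delta$-Lipschitz gradient. For $z\ge0$ and each clause $C$,

$$q(z)\le-\min_{l\in C}z_l\le0,\qquad\sum_{l\in C}|\partial_lq(z)|\ge1.\tag{12}$$

If $z\ge0$ vanishes on the true literals of a satisfying assignment, then $q(z)\ge-m\delta/2$.

The hyperparameters will be affine images of the vectors $u\in[0,1]^{2n}$ with $u_l+u_{\neg l}=1$. An assignment corresponds to the vector with $u_l=0$ on its true literals. To round $u$, declare false one literal of each variable with $u_l\ge1/2$. Call $u$ *bad* if the result is not satisfying. In that case, some clause has $u_l\ge1/2$ for all three of its literals. We must show that bad vectors have progress at most $\rho+\varepsilon$. All runs start at zero.

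**Case 1.** Set $s=1/(2K)$, $\delta=\varepsilon/(3m)$ and

$$f(x,z)=-sx+(1-s)\,\psi\big(1-x+q(z)\big).$$

This function is convex, and its gradient is $L$-Lipschitz with $L=((1+m)^2+m)/\delta$. Let $S=\lceil(24L+1)/\varepsilon\rceil$. Give $x$ the step size $1/S$ and $z_l$ the step size $u_l/L$. All these choices are stable. With $p_t=\psi'(1-x_t+q(z_t))$, the dynamics are

$$x_{t+1}=x_t+\frac{s+(1-s)p_t}S,\qquad z_{t+1}=z_t-\frac{(1-s)p_t}L\operatorname{diag}(u)\nabla q(z_t).$$

All coordinates are nondecreasing, and $1-s-m\delta\le f(0)\le1-s$.

Suppose that $u$ encodes a satisfying assignment. Then $q(z_t)\ge-m\delta/2$, so $p_t=1$ whenever $x_t\le1-2m\delta$. It follows that $1-2m\delta\le x_S\le1$ and $f(w_S)\le1-s-x_S$. Hence $G_S\ge1-3m\delta=1-\varepsilon$.

Suppose that $u$ is bad. By (12), $\sum_lu_l(\partial_lq)^2\ge1/6$. The descent lemma for $q$, together with $1-s\ge1/2$, gives

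$$q(z_{t+1})\le q(z_t)-\frac{p_t}{24L}.$$

Since $q(0)\le0$, and $p_t>0$ requires $q(z_t)>-1$, we get $\sum_tp_t\le24L+1$. Therefore $x_T\le sK+\varepsilon$. As $\psi\ge0$,

$$G_T\le1-s+sx_T\le1-s+s^2K+\varepsilon=1-\frac1{4K}+\varepsilon.$$

**Case 3.** Use the same construction with $s=\varepsilon/K$ and validation loss $-x$. The bounds above give $x_S\ge1-\varepsilon$ for a satisfying assignment, and $x_T\le2\varepsilon$ for bad $u$.

**Case 2.** Choose a constant $\tau\le\varepsilon/4$ with $1/\tau$ an integer. Put

$$j_*=K/\tau,\qquad\delta=\min\Big\{\frac{\tau^2}{8(K+1)^4},\frac1{2m}\Big\},\qquad L=1+\frac1\delta.$$

The parameters are $x_0,\dots,x_{j_*}$, each with step size $1/S$, and $z_l$, with step size $u_l/S$. We may take $R^2=(j_*+1+2n)/S^2$. Choose a polynomially bounded multiple $S$ of $1/\tau$ such that $TLR^2\le\varepsilon$. Define

$$b_j=1-\frac1S+j\tau\quad(-1\le j\le j_*),\qquad\sigma_j=\Big(\frac{b_{-1}}{b_{j-1}}\Big)^2\quad(0\le j\le j_*).$$

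Then $b_j\in[1/2,K+1]$ and $\sigma_j\le\sigma_0=1$. With $\Lambda=2S\big(j_*+2+K(j_*+1)\big)$, let

$$\varphi(x,z)=\sum_jx_j-\sum_lz_l+2\psi\Big(j_*+2-\sum_jx_j+q(\Lambda z)\Big),$$

$$f(x,z)=\operatorname{smax}\big((\sigma_j(1-x_j))_j\big)+\mu\varphi(x,z).$$

Choose an inverse-polynomial $\mu>0$ such that $\mu\nabla\varphi$ is 1-Lipschitz and $\mu|\varphi|\le\varepsilon/8$ on the cube $\|w\|_\infty\le K$. This cube contains all iterates. The function $f$ is convex with an $L$-Lipschitz gradient.

Every partial derivative in $z$ is negative, so $z=tu/S$ at step $t$. Also,

$$\partial_{x_j}f=-\sigma_j\pi_j+\mu(1-2\psi'),\tag{13}$$

where $\pi$ is the gradient of the smax term in $f$.

For a satisfying assignment, $\psi'=1$ during the first $S$ steps. Every $x_j$ therefore increases to 1, and $G_S\ge1-\delta/2-\varepsilon/4\ge1-\varepsilon$.

Now let $u$ be bad. At step 0 we have $\psi'=1$, so every $x_j$ increases. At each step $t\ge1$, (12) gives $q(\Lambda z)\le-\Lambda/(2S)$, so $\psi'=0$. By (13), $x_j$ then decreases whenever $\pi_j=0$.

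Let $r_j(t)$ be the value of $1-x_j$ at step $t$. Put $\bar r(t)=1+(t-2)/S$ and $t_j=j\tau S+1$, so that $\bar r(t_j)=b_j$. For $t\ge1$ we always have $r_j(t)\le\bar r(t)$, with equality at $t=1$. We claim that

$$r_j(t)=\bar r(t)\qquad\text{for }1\le t\le\min(t_j,T).$$

The claim holds for $j=0$. Assume it for $j-1$, and let $1\le t<\min(t_j,T)$. If $t\le t_{j-1}$, then $r_{j-1}(t)=\bar r(t)$. Otherwise $r_{j-1}(t)\ge b_{j-1}-\tau=b_{j-2}$. Since $\bar r(t)\le b_j$, both cases give $r_{j-1}(t)\ge\bar r(t)b_{j-2}/b_j$. Consequently,

$$\sigma_{j-1}r_{j-1}(t)-\sigma_jr_j(t)\ge\frac{\bar r(t)}{b_j}\big(\sigma_{j-1}b_{j-2}-\sigma_jb_j\big)=\frac{\bar r(t)\,b_{-1}^2\tau^2}{b_jb_{j-2}b_{j-1}^2}\ge\delta.$$

Thus $\pi_j=0$, and $r_j$ increases by $1/S$. This proves the claim.

Since $t_{j_*}=T+1$, we conclude that $r_{j_*}(T)=1+K-2/S\ge b_{j_*-1}$. Hence $\sigma_{j_*}r_{j_*}(T)\ge(1-2\tau)^2/(K+1)$, and

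$$G_T\le1-\frac{(1-2\tau)^2}{K+1}+\frac\delta2+\frac\varepsilon4\le\frac K{K+1}+\varepsilon.\qquad\square$$

*Proof of Theorem 5.2.* **A flat three-dimensional problem.** Put $\sigma=T^{-1/2}$, $\nu=\sqrt{T+2}/32$, and $b_t=\frac\sigma8(t-\frac{3T}4)$ for $0\le t\le T$. Then

$$|\sigma b_t|\le\frac3{32},\qquad b_T\sum_{t<T}b_t=-T\nu^2.\tag{14}$$

Let $e_0=0$ and $e_{t+1}=e_t+\sigma(1-\sigma b_t)$. Consecutive intervals $[e_t-\sigma/8,e_t+\sigma/8]$ are more than $\sigma/2$ apart, and $b_{t+1}-b_t=\sigma/8$. Hence there is a $C^\infty$ function $\chi$ with $0\le\chi''\le1/2$ whose derivative equals $b_t$ on the $t$-th interval and is constant beyond the outermost intervals. Define

$$\phi(x,y,z)=-x-\nu y+\chi(\sigma x+z).$$

This function is convex with a 1-Lipschitz gradient. Let $F(p)$ be its progress after $T$ steps from zero with step sizes $(1,p,p)$.

For $|p|\le T^{-2}$, induction on $t$ gives

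$$x_t=e_t/\sigma,\qquad y_t=p\nu t,\qquad z_t=-p\sum_{s<t}b_s.$$

Indeed, these formulas imply $|z_t|\le\sigma/8$, so $\chi'(\sigma x_t+z_t)=b_t$. By (14),

$$F(p)-F(0)=p\nu^2T-b_Tz_T=0.$$

Convexity gives $F(0)\le\sum_{t<T}(1-\sigma b_t)^2\le2T$. At $p=1$, the coordinate $y$ contributes $\nu^2T$ and the remaining part of the loss does not increase. Thus $F(1)\ge\nu^2T$, and $F(0)\le2^{11}F(1)/T$.

**Hiding the useful direction.** We use a concentration argument of the kind in Singer & Vondrák (2015). Let $\mathcal A$ be a product of $k$ probability simplices, each with $2T^2$ vertices. Take $w=(x,Y,Z)\in\mathbb R\times\mathbb R^H\times\mathbb R^H$, $w_0=0$ and $M(\alpha)=\operatorname{diag}(1,\alpha,\alpha)$. For each vertex $\theta$ of $\mathcal A$, define

$$f_\theta(w)=\phi\big(x,\langle\theta,Y\rangle/\sqrt k,\langle\theta,Z\rangle/\sqrt k\big).$$

Its gradient is 1-Lipschitz, so all of $\mathcal A$ is stable. The three arguments of $\phi$ follow the dynamics above with $p=\langle\theta,\alpha\rangle/k$. Hence $G_T(\alpha)=F(p)$ and $G_T(\theta)=F(1)$.

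Draw $\theta$ uniformly. For fixed $\alpha$, the quantity $\langle\theta,\alpha\rangle$ is a sum of $k$ independent $[0,1]$-valued variables with total mean $k/(2T^2)$. The Chernoff bound gives $\Pr[p\ge T^{-2}]\le e^{-k/(6T^2)}$.

Fix the algorithm's random seed, and answer each query with the value $F(0)$ and zero derivatives. This determines at most $N$ queries and one output, all independent of $\theta$. With probability at least $1-(N+1)e^{-k/(6T^2)}$, all these points have $p<T^{-2}$. On that event the answers are correct, and the output has progress $F(0)$. Averaging over the seed, and then selecting a worst-case $\theta$, proves the theorem. $\square$
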